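# THE SAMPLE COST OF HYPOTHESIS SELECTION BELOW THE APPROXIMATION BARRIERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Validation data are used to compete with the best of $M$ given models. How much data does an accurate answer need? In total variation (TV), a budget independent of the number $N$ of outcomes buys approximation factor 3 if the answer is a candidate or a mixture of candidates, and factor 2 if it may be any distribution. We determine the cost of going below these barriers. Let $\varepsilon$ be a small additive error, let $\delta$ be the failure probability, and put $H=\log(M/\delta)$. On a large alphabet, lowering the factor by $\gamma$ costs

$$\frac{N}{\log(N/H)}\left(\frac{\gamma^{b}}{\varepsilon}+\frac{\gamma^{2b}}{\varepsilon^{2}}\right)$$

samples, up to universal constants. The exponent is $b=5/2$ for arbitrary outputs and for selecting one of at most $\exp(N^{0.99})$ candidates. It is $b=5$ for mixtures of many candidates and for selection from exponentially many. Previously, only the dependence on $N$ was known, for two candidates. Our upper bounds come from new rules that bend the classical Scheffé statistic and need less data than distance estimation. Our lower bounds come from a moment correction with an optimal transport cost.

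## 1 Introduction

Suppose that training has produced many models of one population, and that a held-out sample must decide what to deploy. We may deploy one of the models, a mixture of them, or a newly built distribution. In each case we want a TV error at most $c$ times that of the best model, plus a small additive term. This is agnostic hypothesis selection (Yatracos, 1985; Devroye & Lugosi, 2001).

Each kind of output has a barrier: the smallest factor that can be reached with a budget independent of the number $N$ of outcomes. The barrier is 3 for a single candidate and tends to 3 for mixtures of many candidates (Bousquet et al., 2019; Aamand et al., 2026a). It is 2 for arbitrary distributions (Chan et al., 2014; Bousquet et al., 2019).

What does it cost to cross a barrier? Aiyer et al. (2026, Section 1.1) ask how the sample complexity changes as the factor moves from 3 to 1. Anonymous (2026) proved that choosing between two candidates takes $\Theta_{c,\varepsilon}(N/\log N)$ samples for every fixed $c<3$ and small fixed additive error $\varepsilon$. That rate does not distinguish factor 2.99 from factor 1, and the algorithm behind it estimates both distances whatever the factor. The same paper asks how the number of candidates interacts with the alphabet and the accuracy.

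We answer both questions, for all three kinds of output. At small $\varepsilon$, selecting a candidate with factor $3-\gamma$ costs a $\gamma^5$ fraction of the budget for estimating distances, up to constants. The same fifth power governs factor $2-\gamma$ for arbitrary outputs. Mixtures obey a tenth power, and so does selection once the family is exponentially large. For a fixed factor, one formula covers every alphabet size, family size and confidence level.

The main difficulty is to beat a barrier without estimating the distances. A hard target agrees with one candidate on most outcomes and has rare spikes that cancel this agreement in every event frequency the rule examines. We discount the spikes by a nonlinear score. Such a score can be estimated only if it bends slowly, and the limit on its bending produces the exponents. Sections 3 and 4 develop the rules. Section 5 constructs targets on which this limit cannot be overcome.

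**Connections to prior work.** Recent work improves the sample size and running time at the barriers (Bousquet et al., 2021; Kale et al., 2026; Aamand et al., 2026b). Below them, polynomial dependence on $N$ is known to be necessary, and the only matching rate we know is that of Anonymous (2026). Our minimax argument over the targets consistent with the data follows Bousquet et al. (2019), who use linear statistics. The spike construction is also theirs, and the use of candidates with disjoint perturbations against mixtures follows Aamand et al. (2026a). The idea of correcting a prescribed pair of weight laws at small transport cost is due to Anonymous (2026). Our correction becomes cheaper when the starting laws already share more moments, which is essential for the exponents.

Unbiased estimation of smooth approximations, and its dual relation to moment matching, go back to Lepski et al. (1999). They underlie the $N/\log N$ rates of Valiant & Valiant (2011), Wu & Yang (2016) and Jiao et al. (2018). Bounded-difference versions give high confidence (Acharya et al., 2017; Hao & Orlitsky, 2019), and our factor-one rule is a variant of these estimators. Polyanskiy & Wu (2019) study related mixture problems by complex analysis. A sum of a linear and a quadratic term also appears in tolerant testing (Canonne et al., 2022). Discounting large residuals is the principle of Huber (1964).

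## 2 Hypothesis selection and the main results

Let $\Delta_N$ be the set of probability vectors on $N$ outcomes, and let $\|\cdot\|$ be the $\ell_1$ norm, so that $\mathrm{TV}(p,q)=\|p-q\|/2$. A rule receives $q_1,\dots,q_M\in\Delta_N$ and independent samples from an unknown $p\in\Delta_N$. It may randomize, and its computation is unrestricted. Its output $\widehat q$ must satisfy

$$\mathbb P\Big\{\mathrm{TV}(p,\widehat q)\le c\min_j \mathrm{TV}(p,q_j)+\varepsilon\Big\}\ge1-\delta \tag{1}$$

for all targets and candidates. A *proper* rule returns a candidate, a *mixture* rule returns a convex combination of candidates, and an *improper* rule returns any member of $\Delta_N$. For a given kind of rule, let $\mathsf C$ be the least sample size for which (1) is achievable, and let $c_*$ be the barrier in Table 1.

Throughout, $N,M\ge2$, $\delta\le1/3$, $1\le c<c_*$, and

$$\gamma=c_*-c,\qquad H=\log(M/\delta).$$

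The letter $C$ denotes universal constants that may change between occurrences. The symbol $\asymp$ hides only universal constants.

**Theorem 1 (The cost of crossing a barrier).** *There is a universal constant $K$ such that, in each row of Table 1 and whenever $N\ge(K/\gamma)^KH$,*

$$\mathsf C\asymp\frac{N}{\log(N/H)}\left(\frac{\gamma^{b}}{\varepsilon}+\frac{\gamma^{2b}}{\varepsilon^{2}}\right). \tag{2}$$

*The upper bounds hold without the conditions on $M$ in the table.*

Table 1: Barriers and exponents.

| Output | Barrier $c_*$ | Exponent $b$ | Additive error | Family size |
|---|---|---|---|---|
| Proper | 3 | $5/2$ | $\varepsilon\le\gamma^2/K$ | $\log M\le N^{0.99}$ |
| Mixture | 3 | $5$ | $\varepsilon\le\gamma^3/K$ | $M\ge K/\gamma$ |
| Improper | 2 | $5/2$ | $\varepsilon\le\gamma^2/K$ | any |

If constants may depend on the factor, no relation between $N$, $M$ and $\delta$ is needed.

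**Theorem 2 (Every alphabet, family size and confidence).** *Fix $c<c_*$, let $\varepsilon\le\gamma^3/(2K)$, and put $\bar H=\min\{\log M,N\}+\log(1/\delta)$. For both proper and improper rules,*

$$\mathsf C=\Theta_c\!\left(\frac{N}{\varepsilon^2\log(1+N/\bar H)}\right).$$

The first row of Table 1 does need a restriction on $M$, because the exponent changes for very large families.

**Corollary 3 (Exponentially many candidates).** *Fix $c<3$, $\delta$, $\varepsilon\le\gamma^3/K$ and $0<\alpha<(\gamma/K)^K$, and let $M=\lceil e^{\alpha N}\rceil$. For all sufficiently large $N$, proper selection has*

$$\mathsf C\asymp\frac{N}{\log(1/\alpha)}\left(\frac{\gamma^{5}}{\varepsilon}+\frac{\gamma^{10}}{\varepsilon^{2}}\right).$$

Sections 3–5 prove Theorem 1, with the lemmas proved in Appendices A–C. Appendix D derives the other two statements.

### 2.1 How spikes give the exponents

The following calculation is only a guide to the proofs. Let $\rho$ be the finest scale at which the data resolve the distribution of the probabilities. Suppose that two candidates differ by about $d$ on each outcome, and that the target's spikes have height $h$. To stay within $\gamma$ of the barrier, the spikes must have frequency $O(\gamma)$, so $d\lesssim\gamma h$.

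Upward and downward spikes have the same second moment. Hiding their third moments has relative cost $(h/\rho)^2$, which forces $h\lesssim\sqrt\gamma\rho$. The excess error per outcome is then $\gamma d\asymp\gamma^{5/2}\rho$.

Against mixtures, each candidate can perturb only a $\gamma$ fraction of the outcomes. The second moment of its spikes must be imitated on all the others, which forces $h\lesssim\gamma^2\rho$. The excess error per outcome becomes $\gamma^2d\asymp\gamma^5\rho$.

## 3 Scores that can be estimated from counts

In Sections 3 and 4 the sample size is Poisson with mean $m$, so the counts $Y_x\sim\mathrm{Poi}(mp_x)$ are independent. Fix $T\ge1$, put $n=mT$, and call $np_x$ the *weight* of outcome $x$. Define

$$\rho(t)=1+2\sqrt t,\qquad e_n=\frac Nn+2\sqrt{\frac Nn}.$$

By Cauchy–Schwarz,

$$\sum_x\rho(nq_x)\le ne_n\qquad(q\in\Delta_N). \tag{3}$$

A *score* is an entire function $g$, real on the real axis, such that $\zeta\mapsto g'(\zeta^2)$ has exponential type at most 8 and is bounded on $\mathbb R$. Its Lipschitz constant is taken on $[0,\infty)$. Scores form a vector space that contains the affine functions. A *statistic of size $B$* is a function

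$$S(p)=\sum_xg_x(np_x)$$

in which every $g_x$ is a $B$-Lipschitz score.

**Lemma 4 (Estimating a statistic).** *Every statistic of size $B$ has an estimator $\widehat S$ such that, for all $p$ and $1\le v\le m$,*

$$\mathbb P\big\{|\widehat S-S(p)|>CBe^{16T}n\sqrt{v/m}\big\}\le4e^{-v}.$$

Let $\mathcal S$ be a finite list of statistics of size $B\ge1$, chosen from the candidates before sampling. Take $v=\log(8|\mathcal S|/\delta)$; our choice of $m$ will ensure $v\le m$. Let $\mathcal P\subset\Delta_N$ be the closed set of distributions that agree with every estimate to the accuracy of Lemma 4. With probability at least $1-\delta/2$, it contains the target. By construction,

$$|S(p')-S(p'')|\le n\sigma\quad(S\in\mathcal S,\ p',p''\in\mathcal P),\qquad \sigma=CBe^{16T}\sqrt{v/m}. \tag{4}$$

If $\mathcal P$ is empty, our rules return $q_1$.

We use three scores. They behave like an absolute value, a parabola with linear tails, and a line with a cubic bend.

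**Lemma 5 (Three scores).** *There are universal $\theta_0,C_0>0$ with the following property. For $t\ge0$ and $R\ge\rho(t)$, there are 1-Lipschitz scores $A_t,Q_t,\psi_{t,R}$, the last one nondecreasing, such that for all $w\ge0$ and $0\le\theta\le\theta_0$, with $y=w-t$,*

$$\big|A_t(w)-|y|\big|\le C\rho(t), \tag{5}$$

$$\theta|y|-C_0\theta^2\rho(t)\le Q_t(w)\le|y|, \tag{6}$$

$$|y|-|y|^3/R^2\le|\psi_{t,R}(w)|\le(1-\theta)|y|+C_0\theta^{3/2}R. \tag{7}$$

Taking $\theta=0$ shows that $Q_t\ge0$ and $|\psi_{t,R}(w)|\le|y|$. In particular, $\psi_{t,R}(t)=0$.

## 4 From scores to the sample upper bounds

Write $D(p)=\min_j\|p-q_j\|$. For each kind of output we construct a list $\mathcal S$ with $B\le(C/\gamma)^C$ and $\log|\mathcal S|\le(C/\gamma)^C\log M$, together with an output satisfying

$$\|p-\widehat q\|\le(c_*-\gamma)D(p)+C(\gamma^be_n+\sigma)\qquad\text{for all }p\in\mathcal P. \tag{8}$$

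First consider the statistics $\sum_xA_{nq_j(x)}(np_x)$. By (3)–(5), each distance $\|p-q_j\|$ varies by at most $C(e_n+\sigma)$ over $\mathcal P$. The best candidate for any one member of $\mathcal P$ therefore satisfies

$$\|p-\widehat q\|\le D(p)+C(e_n+\sigma)\qquad(p\in\mathcal P). \tag{9}$$

This proves (8) when $\gamma$ is bounded below. In Sections 4.1–4.3 we may thus assume that $\gamma$ is smaller than a universal constant. It also suffices to reach the factor $c_*-\gamma/2$, since the construction can be run with $2\gamma$.

### 4.1 A bent score improves on factor three

Given candidate weights $t,z\ge0$, put $d=z-t$ and $y=w-t$. Define

$$g_{t,z}(w)=\operatorname{sgn}(d)\cdot\begin{cases}(1-\gamma)y,&|d|\le C_0\gamma^{3/2}\rho(t),\\ \psi_{t,R}(w)\ \text{ with }R=|d|/(C_0\gamma^{3/2}),&\text{otherwise.}\end{cases}$$

Then $g_{t,z}(w)\le|y|$. We claim that

$$|y|-(2-\gamma)|y-d|\le g_{t,z}(w)+C\gamma^{5/2}\rho(t)+C\gamma^3|d|. \tag{10}$$

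The bounds in (7) are symmetric in the sign of $y$, so assume $d\ge0$. In the first case, the left side is at most $d-(1-\gamma)|y-d|\le(1-\gamma)y+\gamma d$, as required.

In the second case, suppose first that $y\le0$. The left side equals $-(1-\gamma)|y|-(2-\gamma)d$, while (7) with $\theta=\gamma$ gives $g_{t,z}(w)\ge-(1-\gamma)|y|-d$. If $y\ge0$, the left side is at most $\min(y,d)$. Monotonicity and (7) give $g_{t,z}(w)\ge\min(y,d)-C_0^2\gamma^3d$. This proves (10).

List the statistics $S_{ij}(p)=\sum_xg_{nq_i(x),nq_j(x)}(np_x)$. Choose $p'\in\mathcal P$ and $i$ to minimize $\|p'-q_i\|$, and return $q_i$. Let $p\in\mathcal P$ have best candidate $q_j$. By (4),

$$S_{ij}(p)/n\le\|p'-q_i\|+\sigma\le D(p)+\sigma.$$

Summing (10) over the outcomes gives

$$\|p-q_i\|\le(3-\gamma)D(p)+C\gamma^3\|q_i-q_j\|+C\gamma^{5/2}e_n+\sigma.$$

Since $\|q_i-q_j\|\le\|p-q_i\|+D(p)$, rearranging gives the factor $3-\gamma/2$ with the additive term in (8).

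### 4.2 Mixtures share the cost of bending

The next two rules use the minimax theorem in the following form (Fan, 1953). Let $\{F_i\}$ be continuous convex functions on a compact convex set. If every finite convex combination of them has minimum at most $E$, then some point satisfies $F_i\le E$ for all $i$. It therefore suffices to do well on average against each finitely supported prior on $\mathcal P$.

For weights $z_1,\dots,z_r\ge0$, write $\bar z$ for their mean.

**Lemma 6 (One outcome, mixtures).** *Let $\gamma$ be small and $r=4\lfloor1/\gamma\rfloor+1$. For any $z_1,\dots,z_r\ge0$ there are $(C/\gamma)$-Lipschitz scores $g_1,\dots,g_r$ such that, for all $i$ and $w\ge0$,*

$$\frac1{r-1}\sum_{k\ne i}|w-z_k|\le(3-\gamma)|w-z_i|+g_i(w),\qquad \frac1r\sum_{k=1}^rg_k(w)\le C\gamma^5\rho(\bar z).$$

For each tuple $(j_1,\dots,j_r)$ of candidate indices, apply the lemma at every outcome $x$ with $z_i=nq_{j_i}(x)$. List the resulting statistics $S_1,\dots,S_r$.

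Let $p_1,\dots,p_r\in\mathcal P$ have best candidates $q_{j_1},\dots,q_{j_r}$. By (3), (4) and the second inequality of the lemma,

$$\frac1{nr}\sum_iS_i(p_i)\le\frac1{nr}\sum_iS_i(p_1)+\sigma\le C\gamma^5e_n+\sigma.$$

The first inequality, taken at $w=np_i(x)$, now gives

$$\frac1{r(r-1)}\sum_{i\ne k}\|p_i-q_{j_k}\|\le\frac{3-\gamma}r\sum_iD(p_i)+C\gamma^5e_n+\sigma.$$

Draw the $p_i$ independently from a prior $\pi$, and let $(\alpha_j)$ be the law of the best index under $\pi$. Taking expectations shows that

$$\sum_j\alpha_j\|p-q_j\|\le(3-\gamma)D(p)+C\gamma^5e_n+\sigma \tag{11}$$

holds on average over $p\sim\pi$. By the minimax theorem, a single probability vector $(\alpha_j)$ satisfies (11) for every $p\in\mathcal P$. Convexity gives (8) for $\widehat q=\sum_j\alpha_jq_j$.

### 4.3 A balanced center improves on factor two

Put $\eta=1/\lceil100/\gamma\rceil$ and $r=16\eta^{-5}$. The requirement that the output have total mass one enters through a multiplier $\lambda$ with $|\lambda|\le1-\eta$. It replaces absolute loss by

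$$\Lambda(y)=|y|-\lambda y\ge\eta|y|.$$

**Lemma 7 (One outcome, arbitrary outputs).** *Let $\gamma$ be small, let $z_1,\dots,z_r\ge0$, and put $\Gamma=r^{-2}\sum_{i,k}|z_i-z_k|$. Set $\gamma'=\gamma$ if $\lambda\ge0$, and $\gamma'=-\gamma$ otherwise. There are $t\in[\min_i z_i,\max_i z_i]$ and 4-Lipschitz scores $g_1,\dots,g_r$ such that, for all $i$ and $w\ge0$,*

$$\Lambda(w-t)\le(2-\gamma)|w-z_i|-\gamma'(w-z_i)+g_i(w)+C\gamma^{5/2}\rho(\bar z)+C\gamma^{3/2}\Gamma, \tag{12}$$

$$\frac1r\sum_{k=1}^rg_k(w)\le4\eta\Lambda(w-t). \tag{13}$$

**Lemma 8 (A few draws represent a prior).** *If $W,W_1,\dots,W_r$ are IID in $[0,1]$, then*

$$\mathbb E\min_{v\in[0,1]}\frac1r\sum_i\Lambda(W_i-v)\ge(1-\eta)\min_{v\in[0,1]}\mathbb E\Lambda(W-v).$$

For each tuple of $r$ candidates and each permitted $\lambda\in\eta^2\mathbb Z$, list the statistics $S_1,\dots,S_r$ supplied by Lemma 7. Also list the linear statistics $n\sum_x\operatorname{sgn}(q_j(x)-q_k(x))p_x$.

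Take $p_1,\dots,p_r\in\mathcal P$ with best candidates $q_{j_i}$, and put $\bar D=r^{-1}\sum_iD(p_i)$. The linear statistics give

$$\|q_{j_i}-q_{j_k}\|\le D(p_i)+D(p_k)+\sigma.$$

Hence the values of $\Gamma$ sum to at most $n(2\bar D+\sigma)$ over the outcomes. Let $t_x$ be the centers from Lemma 7, and set

$$V=\frac1{nr}\sum_{i,x}\Lambda(np_i(x)-t_x).$$

By (4) and (13),

$$\frac1{nr}\sum_iS_i(p_i)\le\frac1{nr^2}\sum_{i,k}S_i(p_k)+\sigma\le4\eta V+\sigma.$$

Sum (12) at $w=np_i(x)$. The term containing $\gamma'$ vanishes, because $p_i$ and $q_{j_i}$ have equal total mass. Therefore

$$(1-4\eta)V\le(2-\gamma+C\gamma^{3/2})\bar D+C(\gamma^{5/2}e_n+\sigma).$$

Draw the $p_i$ from a prior $\pi$ and apply Lemma 8 at each outcome. Rounding $\lambda$ to the grid changes $\Lambda$ by a factor of at most $1+\eta$. Thus, for every $\pi$ and every $|\lambda|\le1-\eta$,

$$\min_{v\in[0,1]^N}\Big\{\mathbb E_\pi\|p-v\|+\lambda\Big(\sum_xv_x-1\Big)\Big\}\le c'\,\mathbb E_\pi D(p)+E,$$

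where

$$c'=\frac{(1+\eta)(2-\gamma+C\gamma^{3/2})}{(1-\eta)(1-4\eta)},\qquad E=C(\gamma^{5/2}e_n+\sigma).$$

Apply the minimax theorem to the functions $\|p-v\|\pm(1-\eta)(\sum_xv_x-1)-c'D(p)$. It gives one $v$ such that

$$\|p-v\|+(1-\eta)\Big|\sum_xv_x-1\Big|\le c'D(p)+E\qquad(p\in\mathcal P).$$

Normalize $v$ to obtain $\widehat q$, taking any distribution if $v=0$. This moves $v$ by $|\sum_xv_x-1|$. The resulting factor is $c'/(1-\eta)\le2-\gamma/2$, which completes the proof of (8).

### 4.4 Choosing the resolution and the sample budget

Put $u=\gamma^b/\varepsilon$ and choose

$$T=\frac{\log(N/H)}{100},\qquad m=\frac{C_1N(u+u^2)}T,$$

with $C_1$ a large universal constant. Then $e_n\le3/(\sqrt{C_1}\,u)$, so the term $C\gamma^be_n$ in (8) is at most $\varepsilon$. Since $H/N=e^{-100T}$,

$$\sigma\le(C/\gamma)^Ce^{16T}\sqrt{H/m}\le(C/\gamma)^C\sqrt T\,e^{-34T}\varepsilon.$$

For large $K$, the hypothesis $N\ge(K/\gamma)^KH$ gives $T\ge1$ and $C\sigma\le\varepsilon$. It also gives $m\ge3\log(8|\mathcal S|/\delta)$, so Lemma 4 applies.

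A fixed budget of $\lceil2m\rceil$ observations supplies the Poisson sample except with probability at most $e^{-m/3}\le\delta/2$. Dividing (8) by two proves the upper bounds in Theorem 1.

## 5 From hidden spikes to the sample lower bounds

### 5.1 Matching the counts at a small transport cost

Let $\mathrm{MixPoi}(U)$ be the law of a Poisson count with random mean $U$, and let $W_1$ denote Wasserstein distance between laws.

**Lemma 9 (Correction beyond the shared moments).** *Let $a>0$, $\rho=\rho(a)$ and $j\in\{2,3\}$. Suppose that $U_0,V_0\ge0$ lie within distance $\rho$ of $a$ and have equal moments of every order below $j$. There are $U,V\ge0$ such that*

$$W_1(U,U_0)+W_1(V,V_0)\le C\,\frac{\mathbb E|U_0-a|^j+\mathbb E|V_0-a|^j}{\rho^{j-1}}$$

*and, for every $T\ge1$,*

$$\mathrm{TV}\big(\mathrm{MixPoi}(U/T),\mathrm{MixPoi}(V/T)\big)\le Ce^{-T/10}.$$

### 5.2 Two constructions with hidden labels

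Put $\beta=1/\lceil100/\gamma\rceil$. We will choose a base weight $a$ and a spike height $h\le\min\{a,\rho(a)\}$. Let $d=\beta h$, and let $\xi$ be Bernoulli with mean $\beta$. Each outcome has one of three states.

| State | Candidate weight | Starting target weight |
|---|---|---|
| Low | $a-d$ | $a-d+h\xi$ |
| High | $a+d$ | $a+d-h\xi$ |
| Inactive | $a$ | $a$ |

All three starting laws have mean $a$. The low and high laws also have the same variance. An outcome with $\xi=1$ is a *spike*.

Divide the alphabet into $G$ equal groups, each with a label in $\{1,\dots,s\}$.

* **Construction I**, for proper and improper rules, has $s=2$. Each group has two halves. The label makes one half low and the other high.
* **Construction II**, for mixture rules, has $s=1/\beta$. Each group has $s$ equal cells. In the cell named by the label, the first half is low and the second is high. All other cells are inactive.

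Take $G=\lfloor\log M/\log s\rfloor$ if $M>1/\delta$, and $G=1$ otherwise. In both cases $s^G\le M$. By giving at most half of the outcomes probability zero, we may assume that $2sG$ divides $N$; this affects only constants.

Put $n=Na$. Dividing the candidate weights by $n$ gives a distribution $q_\omega$ for each label vector $\omega$. We repeat candidates to reach $M$. Let $L$ be $d$ times the number of active outcomes, so $L=Nd$ in Construction I and $L=\beta Nd$ in Construction II.

For proper rules we use only $M=2$, and hence $G=1$. This suffices because $\mathsf C$ is nondecreasing in $M$, and $\log M\le N^{0.99}$ implies $\log(N/\log(2/\delta))\le C\log(N/H)$.

Each outcome has two possible states. Apply Lemma 9 to their starting laws, with $j=3$ in Construction I and $j=2$ in Construction II. The transport costs per outcome are at most $Cd(h/\rho)^2$ and $Cdh/\rho$, respectively. For a small universal $\kappa$, choose

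$$h=\kappa\sqrt\beta\,\rho(a)\quad\text{(I)},\qquad h=\kappa\beta^2\rho(a)\quad\text{(II)}.$$

The total transport cost is then at most $\beta L/200$.

Finally, choose $a$ so that

$$\frac{\gamma L}{4n}=2\varepsilon. \tag{14}$$

This is possible because $\rho(a)/a$ decreases continuously from infinity to zero. Equation (14) gives $a/\rho(a)\asymp u$, where $u=\gamma^b/\varepsilon$, and hence $a\asymp u+u^2$. It also gives $h/a\asymp\varepsilon/\gamma^2$ in Construction I and $h/a\asymp\varepsilon/\gamma^3$ in Construction II. The ranges in Table 1 therefore ensure $h\le a$.

### 5.3 Most labels leave no trace in the counts

Set $T=30\log(N/H)$. Lemma 9 bounds the TV distance between the two count laws at any outcome by $\tau=(H/N)^2$.

Independently at each outcome, generate a starting weight, a corrected weight and a count for *both* possible states. Couple each corrected weight optimally with its starting weight. Couple the two counts so that they differ with probability at most $\tau$. These couplings can be glued along their common marginals.

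Draw $\omega$ uniformly and independently of these variables. It selects a starting vector $W^0_\omega$, a corrected vector $W_\omega$, and counts. Given $\omega$ and $W_\omega$, the counts are independent Poisson variables with means $W_\omega(x)/T$. The target is $p_\omega=W_\omega/\|W_\omega\|$, defined arbitrarily if $W_\omega=0$.

Call a group *hidden* if its two counts agree at every outcome. The observed counts do not depend on the labels of hidden groups. Let $\mathcal E$ be the event that at most $\beta^2G$ groups are not hidden, and that the absolute corrections, summed over all outcomes and both states, total at most $\beta L$. This event is independent of $\omega$. We claim that

$$\mathbb P(\mathcal E)\ge2.6\,\delta. \tag{15}$$

If $M>1/\delta$, then $G\ge H/(4\log s)$. The expected fraction of groups that are not hidden is at most $\tau N/G\le\beta^2/100$. Two applications of Markov's inequality give $\mathbb P(\mathcal E)\ge0.98$.

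Otherwise $H\le2\log(1/\delta)$, and the single group is hidden with probability at least $(1-\tau)^N\ge e^{-2H^2/N}\ge\delta^{0.01}$. By independence across outcomes, conditioning on this event multiplies each expected absolute correction by at most $1/(1-\tau)\le2$. Thus $\mathbb P(\mathcal E)\ge0.99\,\delta^{0.01}$. Both cases give (15).

Call $\omega$ *regular* if its numbers of low spikes and high spikes are each within a factor $1\pm\beta$ of their expectations. Chernoff's inequality bounds the probability of irregularity by $4e^{-\beta^4N/6}\le\delta/100$.

For regular $\omega$, the total starting weight is within $\beta L$ of $n$. On $\mathcal E$, the total corrected weight is then within $2\beta L$ of $n$. Consequently,

$$\|W_\omega\|\ge n/2,\qquad\|np_\omega-W^0_\omega\|\le3\beta L,\qquad n\|p_\omega-q_\omega\|\le(1+4\beta)L. \tag{16}$$

### 5.4 Every kind of output misses the target

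Consider any rule that sees only the counts. Fix its internal randomness, and fix coupled variables for which $\mathcal E$ holds.

**Proper rules.** Both labels give the same counts. For one label $\omega$, the rule therefore returns the other candidate $q_{\omega'}$. If $\omega$ is regular, then

$$\|W^0_\omega-nq_{\omega'}\|=\sum_x|2d-h\xi_x|=2Nd+(h-4d)\sum_x\xi_x\ge(3-5\beta)L.$$

By (16), $n\|p_\omega-\widehat q\|\ge(3-8\beta)L$.

**Improper rules.** Pair $\omega$ with the vector $\omega'$ obtained by flipping all hidden labels. The two vectors give the same output. At an outcome in a hidden group, their starting weights differ by

$$|2d-h(\xi+\xi')|\ge2d+(h-4d)(\xi+\xi').$$

If both vectors are regular, then $\xi+\xi'$ sums to at least $2\beta(1-2\beta)N$ over these outcomes. Hence $\|W^0_\omega-W^0_{\omega'}\|\ge(4-13\beta)L$. By (16) and the triangle inequality, one of the two targets satisfies $n\|p-\widehat q\|\ge(2-10\beta)L$.

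**Mixture rules.** In cell $l$ of group $g$, a mixture has weights $a\mp\alpha_{gl}d$, where $\alpha_{gl}\ge0$ and $\sum_l\alpha_{gl}=1$. Let $\bar\alpha=G^{-1}\sum_g\alpha_{g\omega_g}$. Hidden labels are independent of the output, so $\mathbb E_\omega\bar\alpha\le\beta+\beta^2$. Thus $\bar\alpha\le4\beta$ for at least half of the label vectors.

An inactive outcome contributes $\alpha_{gl}d$ to $\|W^0_\omega-n\widehat q\|$. An active outcome contributes at least $(1-\alpha_{gl})d+(h-2d)\xi$. For a regular $\omega$ with $\bar\alpha\le4\beta$,

$$\|W^0_\omega-n\widehat q\|\ge\big[2(1-\bar\alpha)+(1-2\beta)(1-\beta)\big]L\ge(3-11\beta)L.$$

By (16), $n\|p_\omega-\widehat q\|\ge(3-14\beta)L$.

In all three cases, the target just identified satisfies

$$\mathrm{TV}(p,\widehat q)-c\min_j\mathrm{TV}(p,q_j)\ge\frac{(\gamma-26\beta)L}{2n}\ge\frac{\gamma L}{4n}>\varepsilon,$$

by (14) and (16). Flipping the hidden labels preserves the uniform law of $\omega$. Averaging and using (15), we obtain

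$$\mathbb P\{\text{the rule fails and }\|W_\omega\|\ge n/2\}\ge\tfrac12\mathbb P(\mathcal E)-2\delta/100\ge1.28\,\delta. \tag{17}$$

### 5.5 Returning to a fixed sample size

Suppose that a rule satisfies (1) with $m=\lfloor n/(4T)\rfloor$ observations. Put the counted symbols in uniformly random order and give it the first $m$, if there are enough. Conditional on the weights and on having enough symbols, these are IID draws from $p_\omega$.

When $\|W_\omega\|\ge n/2$, the total count has mean at least $2m$. It falls below $m$ with probability at most $e^{-m/4}$. Since $a\ge\gamma^2/C$, the hypothesis on $N/H$ gives $m\ge100H$. The event in (17) thus has probability at most $\delta+e^{-m/4}\le1.01\,\delta$, a contradiction. Therefore

$$\mathsf C>m\asymp\frac{N(u+u^2)}{\log(N/H)},$$

which completes the proof of Theorem 1.

## 6 Conclusion and implications for validation

Consider again the trained models and the held-out sample. Any fixed improvement on a barrier requires a budget nearly linear in the number of outcomes. The size of the improvement still matters greatly: at small additive error, its price is the fifth or the tenth power of $\gamma$. Estimating the distances is therefore far from optimal near a barrier. Additional candidates cost only a constant factor until $\log M$ approaches $N$, when the logarithmic saving over learning the whole distribution disappears.

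Two questions remain. For proper rules with $\log M=N^{1-o(1)}$ but $\log M=o(N)$, Theorem 2 determines the cost for each fixed factor. We place the dependence on $\gamma$ only between the first two rows of Table 1, and do not determine the transition. Also, our rules are statistical constructions, and we make no claim about their running time.

## References

A. Aamand, M. Aliakbarpour, J. Y. Chen, and S. Silwal. How fast can you find a good hypothesis? arXiv:2509.03734, 2026a.

A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026b.

J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. In *ICML*, 2017.

S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

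Anonymous. The sample cost of accurate model comparison in total variation. Under review at ICLR 2027, 2026.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *COLT*, 2019.

O. Bousquet, M. Braverman, K. Efremenko, G. Kol, and S. Moran. Statistically near-optimal hypothesis selection. In *FOCS*, 2021.

C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In *COLT*, 2022.

S.-O. Chan, I. Diakonikolas, R. A. Servedio, and X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. In *NeurIPS*, 2014.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

Y. Hao and A. Orlitsky. Unified sample-optimal property estimation in near-linear time. In *NeurIPS*, 2019.

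P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64:6672–6706, 2018.

S. Kale, A. Shaeiri, and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

G. Valiant and P. Valiant. The power of linear estimators. In *FOCS*, 2011.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720, 2016.

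Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774, 1985.

B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, pp. 423–435. Springer, 1997.

## A Details of the scores

### A.1 Unbiased estimation with bounded increments

*Proof of Lemma 4.* An entire function of exponential type $\tau$ that is bounded by $B$ on $\mathbb R$ is bounded by $Be^{\tau|\operatorname{Im}\zeta|}$ on $\mathbb C$ (Boas, 1954, Theorem 6.2.4). A $B$-Lipschitz score therefore satisfies $|g'(\zeta^2)|\le Be^{8|\operatorname{Im}\zeta|}$.

Define $f_k$ by $e^zg'(Tz)=\sum_kf_kz^k/k!$. Then $|f_0|\le B$. For $k\ge1$, take $z=ke^{i\phi}$ with $|\phi|\le\pi$, and put $s=|\sin(\phi/2)|\ge|\phi|/\pi$. We have

$$|e^zg'(Tz)|\le B\exp\big(k-2ks^2+8s\sqrt{Tk}\big)\le B\exp\big(k-ks^2+16T\big).$$

Cauchy's formula and $k!\le e\sqrt k\,(k/e)^k$ give

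$$|f_k|\le Be^{16T}\frac{e\sqrt k}{2\pi}\int_{\mathbb R}e^{-k\phi^2/\pi^2}\,d\phi\le3Be^{16T}.$$

Put $\widehat g(k)=g(0)+T\sum_{l<k}f_l$. The function $\mu\mapsto\mathbb E\widehat g(\mathrm{Poi}(\mu))$ equals $g(0)$ at zero and has derivative $Tg'(T\mu)$, so it equals $g(T\mu)$. Thus $\widehat S=\sum_x\widehat g_x(Y_x)$ is unbiased. Adding one observation changes it by at most $J=3BTe^{16T}$.

Given the sample size $m'$, McDiarmid's inequality places $\widehat S$ within $J\sqrt{2m'v}$ of its conditional mean, except with probability $2e^{-v}$. The conditional mean is $J$-Lipschitz in $m'$, so it is within $J(|m'-m|+\sqrt m)$ of $S(p)$. Finally, for $v\le m$, we have $|m'-m|\le2\sqrt{mv}$ except with probability $2e^{-v}$. The total deviation is at most $CJ\sqrt{mv}$, which is the stated bound. ∎

### A.2 Construction of the three scores

*Proof of Lemma 5.* Let $\varphi(s)=(\sin s/s)^4$, and let $h\ge1$ solve $h^2+2h\sqrt t=R$. For a small universal $\kappa$, define

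$$k(w)=\frac\kappa R\left[\varphi\Big(\frac{\sqrt w-\sqrt t}h\Big)+\varphi\Big(\frac{\sqrt w+\sqrt t}h\Big)\right],\qquad f(w)=\int_t^wk.$$

The function $k$ is even in $\sqrt w$, so it is entire in $w$. The function $f(\zeta^2)$ has exponential type at most 4.

On $[0,\infty)$ we have $0\le k\le2\kappa/R$ and

$$\int_0^\infty k=\frac\kappa R\int_{\mathbb R}2|s|\,\varphi\Big(\frac{s-\sqrt t}h\Big)ds\le C\kappa.$$

If $t\le w\le t+R$, then $\sqrt w-\sqrt t\le h$. If $\max(0,t-R)\le w<t$, then $\sqrt t-\sqrt w\le\min(\sqrt t,R/\sqrt t)\le3h$. In both cases $k(w)\ge\kappa\varphi(3)/R$. Hence $f(w)$ has the sign of $y=w-t$ and, for a universal $\kappa_1\in(0,1)$,

$$\kappa_1\min(1,|y|/R)\le|f(w)|\le\min(1,|y|/R).$$

Set $\psi_{t,R}(w)=\int_t^w(1-f^2)$. Taking $R=\rho(t)$, set $Q_t(w)=\int_t^wf$. Both are 1-Lipschitz scores, and $\psi_{t,R}$ is nondecreasing. With $\theta_0=\kappa_1^2/3$, integration gives

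$$\theta_0\min\Big(|y|,\frac{|y|^3}{R^2}\Big)\le|y|-|\psi_{t,R}(w)|\le\frac{|y|^3}{R^2},\qquad\theta_0\min\Big(|y|,\frac{y^2}{\rho(t)}\Big)\le Q_t(w)\le|y|.$$

The first lower bound is at least $\theta|y|$ unless $|y|\le R\sqrt{\theta/\theta_0}$. The second is at least $\theta|y|$ unless $|y|\le\rho(t)\theta/\theta_0$. This proves (6) and (7) with $C_0=1/\theta_0$.

For (5), let $X$ have density $\varphi_0=\varphi/\int\varphi$, so that $\mathbb EX^2<\infty$. Define $A_t(t)=0$ and

$$A_t'(w)=\int_{\mathbb R}\operatorname{sgn}(s^2-t)\,\varphi_0(s-\sqrt w)\,ds.$$

As a function of $\sqrt w$, this is even, has type at most 4, and is bounded by 1 on $\mathbb R$. Moreover,

$$|A_t'(w)-\operatorname{sgn}(w-t)|\le2\,\mathbb P\{|X|\ge|\sqrt w-\sqrt t|\}.$$

The integral of the right side over $w\ge0$ is at most $8\,\mathbb E[|X|(\sqrt t+|X|)]\le C\rho(t)$. ∎

## B The inequalities at one outcome

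### B.1 Mixtures

*Proof of Lemma 6.* Write $r=4l+1$, and relabel so that $z_1\le\dots\le z_r$. Let $t=z_{2l+1}$ be the median, so $t\le2\bar z$. Put

$$\Phi_i(w)=\frac1{r-1}\sum_{k\ne i}|w-z_k|,\qquad s_i=\frac{2i-r-1}{r-1}.$$

Start with the affine scores $g_i(w)=\Phi_i(z_i)+2s_i(w-z_i)$. They sum to zero, because $\sum_is_i=0$ and $\sum_i\Phi_i(z_i)=2\sum_is_iz_i$. Since $\Phi_i$ is 1-Lipschitz,

$$\Phi_i(w)\le(1+2|s_i|)|w-z_i|+g_i(w). \tag{18}$$

For $1<i<r$, the coefficient is at most $3-1/l\le3-\gamma$. We repair the two extreme indices by two modifications. Put $d_0=16C_0\gamma^3\rho(t)$.

First, for each of the $2l+1$ indices with $|s_i|\le1/2$, add

$$\tfrac14\big[\operatorname{sgn}(s_i)(w-t)-Q_t(w)\big]$$

to $g_i$. Add $(2l+1)Q_t/8$ to both $g_1$ and $g_r$. The sum of the scores is unchanged. Since $Q_t(w)\le|w-t|$, the displayed term is at least $-|w-z_i|/2$. For these central indices, (18) therefore holds with coefficient $5/2$, and for the median index it holds with coefficient $3/2$.

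Second, if $i\in\{1,r\}$ has $|z_i-t|\le d_0$, subtract $\gamma s_i(w-t)$ from $g_i$ and add it to $g_{2l+1}$. Also add the constant $\gamma d_0$ to $g_i$. Then

$$g_i(w)\ge\Phi_i(z_i)+(2-\gamma)s_i(w-z_i),$$

so this index has coefficient $3-\gamma$. The median index has coefficient at most $3/2+2\gamma$.

It remains to check an extreme index with $d=|z_i-t|>d_0$. By symmetry, take $i=r$. The required inequality is immediate for $w\ge z_r$. Otherwise put $v=z_r-w>0$. At least half of the other points lie at or below $t$, so

$$\Phi_r(w)\le\Phi_r(z_r)+v-\min(v,d).$$

Since $2l+1\ge1/\gamma$, it suffices to show that $\gamma v\le\min(v,d)+Q_t(w)/(8\gamma)$. This is clear for $v\le d$. For $v>d$, inequality (6) with $\theta=8\gamma^2$ gives

$$\frac{Q_t(w)}{8\gamma}\ge\gamma(v-d)-\frac{d_0}2\ge\gamma v-d.$$

The final scores are $(C/\gamma)$-Lipschitz. Their average is at most $2\gamma d_0/r\le C\gamma^5\rho(\bar z)$. ∎

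### B.2 Arbitrary outputs

*Proof of Lemma 7.* We treat $\lambda\ge0$. The other case follows by reversing the signs of all offsets, since (7) is symmetric.

Call an index *central* unless its weight is among the $\eta r$ smallest or the $\eta r$ largest, breaking ties arbitrarily. Let $I$ be the interval spanned by the central weights, and let $\ell$ be its length. Almost every threshold in $I$ separates at least an $\eta$ fraction of the ordered pairs, so $\ell\le\Gamma/\eta$. The left endpoint of $I$ is at most $2\bar z$.

Fix a universal $\kappa\le\min(\theta_0,1/64)$ with $2C_0\kappa^{3/2}\le1$, and put

$$R=\max_I\rho+\ell/\kappa\le C\big(\rho(\bar z)+\Gamma/\gamma\big). \tag{19}$$

For an offset $d$, define

$$R_d=\max(R,|d|/\kappa),\qquad\theta_d=\kappa(|d|/R_d)^{2/3}.$$

Then $(d/R_d)^2\le\theta_d/4$. For $t\in I$, let $\Psi_d=(1+\theta_d)\psi_{t,R_d}$ and $y=w-t$. Inequality (7) and monotonicity give

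$$|\Psi_d(w)|\le|y|+|d|/2,\qquad|\Psi_d(w)|\ge(1+\theta_d/2)\min(|y|,|d|). \tag{20}$$

*Choosing the center.* Put $\nu(d)=1-\lambda$ for $d>0$ and $\nu(d)=-(1+\lambda-2\gamma)$ for $d<0$. At $d=0$, allow any value between these two. The function $\nu(d)(1+\theta_d)$ is nondecreasing, and its only jump has now been filled. Hence there are $t\in I$ and values of $\nu$ at ties such that, with $d_i=z_i-t$,

$$\sum_{i\text{ central}}\nu(d_i)(1+\theta_{d_i})=0.$$

Set $g_i=\nu(d_i)\Psi_{d_i}$. These scores are 4-Lipschitz. Every central index has $R_{d_i}=R$, so the central scores sum to zero. Each of the other $2\eta r$ scores is at most $2\Lambda(y)$. This proves (13).

*The pointwise bound.* Fix $i$, write $d=d_i$ and $\nu=\nu(d)$, and put

$$F(y)=\Lambda(y)-(2-2\gamma)(y-d)_+-2(d-y)_+.$$

By (19), inequality (12) follows from $F(y)\le g_i(w)+C\gamma^{5/2}R$.

If $y$ and $d$ have opposite signs, then $F(y)\le-|\nu||y|-|d|$. Since $|\nu|\le2$, the first bound in (20) gives $F(y)\le g_i(w)$.

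Now suppose that $d\ne0$ and $yd\ge0$, and put $v=\min(|y|,|d|)$. The second bound in (20) gives $g_i(w)\ge|\nu|(1+\theta_d/2)v$. If $d>0$, then $F(y)\le|\nu|v\le g_i(w)$. If $d<0$, then $F(y)\le(|\nu|+2\gamma)v$ and $|\nu|\ge1/2$. Therefore

$$F(y)-g_i(w)\le|d|\,(2\gamma-\theta_d/4)_+.$$

The right side vanishes unless $\theta_d<8\gamma$. For $\gamma<\kappa^{5/3}/8$, that condition forces $R_d=R$ and $|d|\le(8\gamma/\kappa)^{3/2}R$. The right side is then at most $C\gamma^{5/2}R$.

Finally, if $d=0$, the same calculations give $F(y)\le g_i(w)$ for both extreme values of $\nu$. Linearity extends this to the intermediate values. ∎

### B.3 Sampling from a prior

*Proof of Lemma 8.* Let $F$ be the distribution function of $W$. Then

$$\mathbb E\Lambda(W-v)=\int_0^v(1+\lambda)F(s)\,ds+\int_v^1(1-\lambda)(1-F(s))\,ds.$$

Since $F$ is monotone, the minimum over $v$ is $\int_0^1\phi(F(s))\,ds$, where $\phi(f)=\min\{(1+\lambda)f,(1-\lambda)(1-f)\}$. The same formula holds for the empirical distribution. It is therefore enough to prove $\mathbb E\phi(\widehat f)\ge(1-\eta)\phi(f)$ when $r\widehat f\sim\mathrm{Bin}(r,f)$.

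Put $f_0=(1-\lambda)/2\ge\eta/2$. By symmetry, assume $f\le f_0$. We have $\phi(y)=(1+\lambda)y-2(y-f_0)_+$. Cauchy–Schwarz and Markov's inequality give

$$2\,\mathbb E(\widehat f-f_0)_+\le2\sqrt{f/r}\,\sqrt{f/f_0}\le\eta^2f\le\eta\,\phi(f).$$

This is the required bound. ∎

## C Correcting the starting laws

*Proof of Lemma 9.* Choose a real even function $\phi$ whose Fourier transform $\widehat\phi$ is smooth, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. Then $\int\phi=1$, and $\phi$ is entire with

$$|\phi(\zeta)|\le C(1+|\zeta|)^{-4}e^{2|\operatorname{Im}\zeta|}.$$

Write $v=\mathbb E|U_0-a|^j+\mathbb E|V_0-a|^j$.

*The correction.* For $s\ge0$, the function $k(s,w)=\phi(s-\sqrt w)+\phi(s+\sqrt w)$ is entire in $w$. On the complex disk $|w-a|\le2\rho$, the root with nonnegative real part satisfies $|\sqrt w-\sqrt a|\le6$. Hence $|k(s,w)|\le C(1+|s-\sqrt a|)^{-4}$ on this disk.

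Expand $k(s,\cdot)$ at $a$. The terms of degree below $j$ have equal expectations under $U_0$ and $V_0$. Cauchy's estimate for the remainder gives

$$f(s):=\mathbb Ek(s,U_0)-\mathbb Ek(s,V_0),\qquad|f(s)|\le Cv\rho^{-j}(1+|s-\sqrt a|)^{-4}.$$

Let $\mu$ be the image of the signed measure $f(s)\,ds$ on $[0,\infty)$ under $s\mapsto s^2$. Since $\int_0^\infty k(s,w)\,ds=1$ for $w\ge0$, its positive and negative parts $\mu_\pm$ have a common mass $\theta$. Using $|s^2-a|\le\rho(1+|s-\sqrt a|)^2$, we obtain

$$\int(\rho+|w-a|)\,d|\mu|(w)\le Cv\rho^{1-j}.$$

Define

$$\mathcal L(U)=\frac{\mathcal L(U_0)+\mu_-}{1+\theta},\qquad\mathcal L(V)=\frac{\mathcal L(V_0)+\mu_+}{1+\theta}.$$

To couple each law with its starting law, leave the common part in place and route the rest through $a$. The preceding integral bounds the cost, which proves the Wasserstein estimate.

*The counts.* For a set $E$ of nonnegative integers, define the even entire function

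$$F(\zeta)=e^{-\zeta^2/T}\sum_{l\in E}\frac{(\zeta^2/T)^l}{l!}.$$

It satisfies $|F(\zeta)|\le e^{2(\operatorname{Im}\zeta)^2/T}$. By the definition of $\mu$,

$$\int F(\sqrt w)\,d\mu(w)=\mathbb E(F*\phi)(\sqrt{U_0})-\mathbb E(F*\phi)(\sqrt{V_0}).$$

The two mixed Poisson probabilities of $E$ therefore differ by at most $2\sup_{\mathbb R}|F-F*\phi|$.

Define $\chi$ by $\widehat\chi(\xi)=(1-\widehat\phi(\xi))/\cosh(T\xi/4)$. This transform vanishes on $[-1,1]$, so Cauchy–Schwarz and Plancherel's identity give

$$\|\chi\|_{L^1}\le C\big(\|\widehat\chi\|_{L^2}+\|\widehat\chi'\|_{L^2}\big)\le CTe^{-T/4}.$$

Moreover,

$$F-F*\phi=\chi*\tfrac12\big[F(\cdot+iT/4)+F(\cdot-iT/4)\big].$$

To justify this identity, take Fourier transforms with $F(\zeta)e^{-\epsilon\zeta^2}$ in place of $F$, and let $\epsilon\downarrow0$ by dominated convergence. The shifted functions are bounded by $e^{T/8}$. Hence

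$$\sup_{\mathbb R}|F-F*\phi|\le CTe^{-T/8}\le Ce^{-T/10}.$$

Taking the supremum over $E$ completes the proof. ∎

## D All family sizes

*Proof of Theorem 2.* Note that $N/\log(1+N/\bar H)\ge\bar H$, and that the two sides are comparable when $N/\bar H$ is bounded.

For the upper bound, suppose first that $N\ge e^{100}H$. Use (9) with $T=\log(N/H)/100$ and $m=CN/(T\varepsilon^2)$. The calculation in Section 4.4 gives the guarantee with factor one. Otherwise $N\le e^{100}\bar H$. The empirical distribution of $m$ observations has expected $\ell_1$ error at most $\sqrt{N/m}$. By McDiarmid's inequality, its best candidate satisfies (1) with $m=C(N+\log(1/\delta))/\varepsilon^2$, which is $O(\bar H/\varepsilon^2)$.

For the lower bound, suppose first that $N\ge(K/\gamma)^KH$. Theorem 1 applies directly to improper rules. For proper rules, use the mixture row if $M\ge K/\gamma$. Otherwise $M\le N$, and the proper row applies.

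In the remaining case $N=O_c(\bar H)$, and the standard bound $\Omega(\bar H/\varepsilon^2)$ for a target equal to a candidate suffices (Yu, 1997). The two candidates $(1/2\pm2\varepsilon,1/2\mp2\varepsilon)$ give $\Omega(\log(1/\delta)/\varepsilon^2)$. For the other term, let $k=\lfloor\min(N,\log M)/2\rfloor$, which we may assume is large. Perturb the uniform distribution on $k$ pairs of outcomes by factors $1\pm C\varepsilon$, using $e^{\Omega(k)}$ sign patterns at mutual Hamming distance at least $k/4$. The resulting candidates have mutual TV distances above $2\varepsilon$ and KL divergences $O(\varepsilon^2)$. Fano's inequality gives $\Omega(k/\varepsilon^2)$. ∎

*Proof of Corollary 3.* Here $H/N\to\alpha$. A proper rule is a mixture rule, so Theorem 1 gives the lower bound. If $\gamma$ is bounded below, the upper bound follows from (9).

Otherwise run the rule of Section 4.2 with parameters $2\gamma$, $\varepsilon/4$ and $\delta/3$. Within the claimed budget, (11) gives weights satisfying

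$$\sum_j\alpha_j\mathrm{TV}(p,q_j)\le(3-2\gamma)\min_j\mathrm{TV}(p,q_j)+\varepsilon/4.$$

By Markov's inequality, a candidate drawn with these weights has error at most $(3-\gamma)\min_j\mathrm{TV}(p,q_j)+\varepsilon/2$ with probability at least $\gamma/5$. Among $\lceil5\gamma^{-1}\log(3/\delta)\rceil$ independent draws, such a candidate appears except with probability $\delta/3$.

Using fresh samples, select among these draws with factor one, additive error $\varepsilon/2$ and failure probability $\delta/3$. Their number does not depend on $N$. By the factor-one bound proved above, this step costs $O(N/(\varepsilon^2\log N))=o(N)$ samples. For large $N$, it is absorbed in the claimed budget. ∎
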